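\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Assumption}{Assumption}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}
\newtheorem{Remark}{Remark}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{Networked Control over Arbitrary Stationary Fading: An Exact Optimal Stopping Formula for Modal Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a continuous-time linear Gaussian plant whose sensor reaches the controller over a stationary fading channel with arbitrary temporal correlation, known at both ends. The cost is the average estimation error plus a price on transmit power. Our main results assume a white Gaussian channel with noiseless feedback, no peak power limit, and a modal plant: after the disturbance is whitened, the drift is normal and commutes with the error weight. We prove that the minimum cost over all nonlinear strategies equals a sum of scalar optimal stopping values, one per mode. Speeding up the fading never increases this cost, so static fading is the worst case. If no mode is exponentially unstable, a closed-form rule is within a factor two of the best strategy that knows the whole future of the channel. If some mode is, no constant factor is possible. We also treat a packet-erasure link with unquantized packets and a peak power limit. There a closed-form on-off rule is within a factor 13 of optimal for every stationary fading law and every plant, modal or not, whose open-loop error grows concavely.
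\end{abstract}

\section{Introduction}
The sensor of a wireless networked control system (NCS) must decide when to spend its energy. Waiting for a better channel saves power, but the estimation error grows in the meantime. How long it should wait depends on the temporal correlation of the fading.

For packet links this question is usually posed as a Markov decision process \cite{grp}, \cite{ren}. The works in this line establish structural properties of optimal policies, and the optimal cost is found numerically. Zhang, Lau and Shi \cite{zls} seek a closed-form solution for Gauss--Markov fading. They pass to continuous time, obtain a multi-dimensional PDE, and derive an event-driven policy from two asymptotic expansions joined at a parameter tuned by simulation. For a link without fading, a constant-factor approximation is given in \cite{clh}.

For Gaussian channels with feedback, linear coding of a scalar source is known to be optimal \cite{ls}. It is applied to fading channels in \cite{cfd}, and stabilization with power adaptation is studied in \cite{sgc}. The error attainable with a given sequence of rates is computed in \cite{kkkh}. When information has a \emph{constant} price, the best rate schedule is found in \cite{sst} and \cite{ztu}. Under fading the price is a correlated random process. To our knowledge, no formula for the optimal cost is available in that case, even for a scalar plant.

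In this paper we take the continuous-time viewpoint of \cite{zls} and allow any stationary fading law. There are two difficulties.
\begin{itemize}
\item \textbf{Coupling through the plant:} Energy spent now changes the value of all later transmissions.
\item \textbf{Memory in the channel:} For general fading, such as Clarke's model, the channel has no finite-dimensional state, so there is no PDE to solve.
\end{itemize}
We split the error into \emph{layers}, one for each instant at which disturbance enters the plant. Every strategy clears these layers oldest first, and this gives a lower bound in which each layer faces the same stopping problem. Layer decompositions are a familiar device in singular control \cite{ks}. We then prove a pathwise inequality showing that the order of clearing can be ignored, so that \emph{every} stopping rule yields a strategy with essentially no greater cost. This determines the optimum for modal plants on the Gaussian channel (Theorem \ref{thm:main}).

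In the same setting we determine the effect of the fading speed (Theorem \ref{thm:speed}) and of channel prediction (Theorem \ref{thm:two}). Theorem \ref{thm:stab} gives bounds and an exact stability condition for diagonalizable plants. Theorem \ref{thm:pkt} returns to the peak-limited packet link of \cite{zls}, without quantization, and gives a closed-form rule with a guarantee for plants that have no exponentially unstable mode.

\emph{Notations:} Vectors and matrices are bold. $\mu_{min}$ and $\mu_{max}$ are the extreme eigenvalues of a symmetric matrix. We write $x\wedge y=\min(x,y)$ and $x^+=\max(x,0)$. Logarithms are natural. We use $1/0=\infty$ and $0\cdot\infty=0$.

\section{System Model}
\subsection{Linear Stochastic Plant Model}
The plant state $\bx(t)\in\mathbb R^d$ obeys
\begin{equation}\label{plant}
d\bx=(\bF\bx+\mathbf G\bu)\,dt+d\mathbf w .
\end{equation}
Here $\mathbf w$ is a Brownian motion with covariance $\bW t$, $\bW\succ0$, and $\bx(0)$ is a nondegenerate zero-mean Gaussian vector. The estimation error is weighted by a matrix $\bS\succ0$.

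\begin{Definition}[Modal Plant]\label{def:modal}
The plant is \emph{modal} if, in coordinates where $\bW=\bI$, the matrix $\bF$ is normal and commutes with $\bS$. We then choose an orthonormal basis in which $(\bF+\bF^T)/2=\mathrm{diag}(a_i)$ and $\bS=\mathrm{diag}(s_i)$, and call $(a_i,s_i)$ the $i$-th \emph{mode}.
\end{Definition}

Every scalar plant is modal. So is every plant with $\bF=a\bI$, whatever $\bS$ and $\bW$ are, and every plant with normal $\bF$ and $\bS=\bW=\bI$.

\subsection{Wireless Fading Channel Model}
\begin{Assumption}[Stationary Fading]\label{ass}
The fading $h(t)$, $t\in\mathbb R$, is strictly stationary, and its paths are right-continuous with left limits.
\end{Assumption}
This assumption is in force throughout. It covers Gauss--Markov and Clarke fading, finite-state Markov channels, and block fading with a uniformly random origin. Let $\alpha(t)=|h(t)|^2$, which may vanish, and let $\vartheta_\beta$ be the time shift by $\beta$ on the path space of $h$.

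After phase compensation the controller receives
\begin{equation}\label{chan}
d\mathbf y=\sqrt{\alpha(t)}\,\mathbf b(t)\,dt+d\mathbf n ,
\end{equation}
where $\mathbf b(t)\in\mathbb R^\ell$ is the transmitted signal, $\ell\ge1$, and $\mathbf n$ is a standard Brownian motion. The case $\ell=2$ is a continuous-time version of the complex channel in \cite{zls}, taken before the demodulator. The quantities $\bx(0)$, $\mathbf w$, $\mathbf n$ and $h$ are independent.

\subsection{Information Structures and Strategies}
Both ends have the channel information $\cH_t$. In the \emph{causal} case, $\cH_t$ is the usual augmentation of the filtration of $h$. In the \emph{clairvoyant} case, $\cH_t$ contains the entire path of $h$. Statements apply to both cases unless we say otherwise.

\begin{Definition}[Strategy]
The controller computes $\bu(t)$ and an estimate $\hat\bx(t)$ from $\cH_t$, the signal $\mathbf y$ up to time $t$, and an independent random seed. The sensor computes $\mathbf b(t)$ from the same data and the state $\bx$ up to time $t$. We require a strong solution of the closed loop, with $\E\int_0^T\|\mathbf b\|^2dt<\infty$ for all $T$.
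\end{Definition}

Thus the channel has noiseless feedback. A strategy may quantize, trigger on events, adapt its power to the state, or signal through silence. We write $\bD=\bx-\hat\bx$ and $p(t)=\E[\|\mathbf b(t)\|^2\mid h]$.

\section{Communication Power Problem Formulation}
\begin{Problem}[Joint Coding and Power Control]\label{prob}
For a power price $\lambda>0$, find the infimum $\theta^*$ over all strategies of
\begin{equation}\label{cost}
\limsup_{T\to\infty}\frac1T\,\E\int_0^T\big(\bD^T\bS\bD+\lambda p\big)dt .
\end{equation}
\end{Problem}

For a modal plant, Problem \ref{prob} reduces to the choice of a received signal power $r_i(t)$ for each mode. A \emph{rate process} is a nonnegative, locally integrable, $\cH_t$-adapted process. It determines an error variance through
\begin{equation}\label{ode}
\dot\sigma_i=2a_i\sigma_i+1-r_i\sigma_i .
\end{equation}
The next lemma follows from the classical entropy-power argument and the classical linear scheme (see \cite{ls}, \cite{kkkh}), applied mode by mode.

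\begin{Lemma}[Reduction to Rate Processes]\label{lem:red}
Let the plant be modal.

(a) For every strategy there are rate processes with $\sum_ir_i\le\alpha p$ and $\E[\bD^T\bS\bD\mid h]\ge\sum_is_i\sigma_i$ at all times. Here $\sigma_i(0)$ may be any sufficiently small positive constant.

(b) Let rate processes satisfy $\E\int_0^Tr_i/\alpha\,dt<\infty$ for all $T$. Suppose that $\ell\ge d$, or that $r_ir_j=0$ for $i\ne j$. Then a linear strategy attains $p=\sum_ir_i/\alpha$ and $\E[\bD^T\bS\bD\mid h]=\sum_is_i\sigma_i$, with $\sigma_i(0)=\E x_i(0)^2$.
\end{Lemma}
\begin{proof}
See Appendix A.
\end{proof}

\section{Low Complexity Power Control Solution}
\subsection{The Optimal Stopping Formula}
For a mode $(a,s)$ define
\begin{equation}
v(t)=\int_0^te^{2ay}dy,\qquad g(t)=\frac{v'(t)}{v(t)}=2a+\frac1{v(t)} .
\end{equation}
The function $g$ is positive and decreasing, and
\begin{equation}\label{vadd}
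v(t+\delta)=v(t)+e^{2at}v(\delta),\qquad e^{2at}=1+2av(t).
\end{equation}
The cost of clearing a layer at age $t$ is
\begin{equation}\label{f}
f(t)=s\,v(t)+\frac{\lambda\,g(t)}{\alpha(t)},
\end{equation}
with $f(0)=\infty$ and $f(\infty)=s\,v(\infty)$. Let
\begin{equation}\label{stop}
\theta(a,s)=\inf_\tau\E f(\tau),
\end{equation}
where $\tau$ ranges over $\cH_t$-stopping times with values in $[0,\infty]$.

\begin{Theorem}[Exact Optimal Cost]\label{thm:main}
For a modal plant and every $\ell\ge1$,
\begin{equation}\label{main}
\theta^*=\sum_{i=1}^d\theta(a_i,s_i),
\end{equation}
where both sides may be infinite. The lower bound holds even with $\liminf$ in (\ref{cost}). Conversely, for any stopping times $\tau_1,\dots,\tau_d$ and any $\epsilon>0$, a linear strategy has cost at most $\sum_i\E f_i(\tau_i)+\epsilon$, where $f_i$ is (\ref{f}) for mode $i$.
\end{Theorem}
\begin{proof}
See Appendices B and C.
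\end{proof}

The strategy starts a copy of the stopping rule at every instant $\beta$. When that copy stops, at age $\tau$, the sensor delivers received energy $g(\tau)\,d\beta$ for the mode. The loss $\epsilon$ comes from spreading this energy over a short window.

\begin{Remark}[Threshold Structure and Complexity]
With $x=v(t)$, identity (\ref{vadd}) gives
\[
\frac{f(t+\delta)-sx}{g(t)}=sx\,v(\delta)+\frac{\lambda}{\alpha(t+\delta)}\cdot\frac{e^{2a\delta}x}{e^{2a\delta}x+v(\delta)} .
\]
The right side does not depend on $x$ at $\delta=0$, and it increases with $x$ for $\delta>0$. Hence, given the channel history, if stopping at once is optimal at one age, it is optimal at every greater age. For Gauss--Markov fading with causal information, the state of (\ref{stop}) is the pair $(t,\alpha)$. So (\ref{main}) requires $d$ problems in two variables, none of which involves the plant state.
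\end{Remark}

\begin{Remark}[Certainty Equivalent Control]
Let $(\bF,\mathbf G)$ be controllable, and consider the running cost $\bx^T\mathbf Q\bx+\bu^T\mathbf D\bu+\lambda p$ with $\mathbf Q,\mathbf D\succ0$. Let $\mathbf P$ and $\mathbf K$ be the stabilizing Riccati solution and the regulator gain, and suppose $\bS=\mathbf K^T\mathbf D\mathbf K\succ0$ makes the plant modal. Then the optimal average cost is $\mathrm{Tr}(\mathbf P\bW)+\theta^*$.

Indeed, completing the square replaces the quadratic terms by $\mathrm{Tr}(\mathbf P\bW)+\|\mathbf D^{1/2}(\bu+\mathbf K\bx)\|^2$, up to a constant and the terminal term $-\E\,\bx(T)^T\mathbf P\bx(T)$. If the average cost is finite, this term is bounded along some sequence $T\to\infty$. The square is at least $\bD^T\bS\bD$ for the estimate $\hat\bx=-\bS^{-1}\mathbf K^T\mathbf D\bu$, and $\bu=-\mathbf K\hat\bx$ gives equality.
\end{Remark}

\subsection{Effect of the Temporal Correlation}
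Let $\theta^*(k)$ be the optimal cost for the channel $h(kt)$, $k>0$. This scales the Doppler frequency by $k$ and keeps the marginal law. For a constant price $c=\lambda/\alpha$, the value of (\ref{stop}) is
\[
\theta^0_i(c)=\begin{cases}s_i/(2|a_i|),&a_i<0,\ c\ge s_i/(4a_i^2),\\ 2\sqrt{s_ic}+2a_ic,&\text{otherwise.}\end{cases}
\]

\begin{Theorem}[Faster Fading Never Hurts]\label{thm:speed}
For a modal plant, $\theta^*(k)$ is nonincreasing in $k$, and
\begin{equation}\label{static}
\lim_{k\downarrow0}\theta^*(k)=\sum_i\E\,\theta_i^0\big(\lambda/\alpha(0)\big).
\end{equation}
Hence static fading has the largest cost among all stationary channels with a given marginal law. If $\ell\ge d$, the monotonicity also holds under the extra constraint $p(t)\le p_{max}$.
\end{Theorem}
\begin{proof}
See Appendix D.
\end{proof}

No Markov, reversibility or positive-dependence property is needed. The closest result that we know is the monotonicity in frequency of principal eigenvalues of periodic parabolic operators \cite{llpz}.

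\subsection{A Closed-Form Rule and the Value of Prediction}
For each mode consider the rule
\begin{equation}\label{rule}
\tau^\circ=\inf\{t>0:\ s\,\alpha(t)\,v(t)^2\ge3\lambda\}.
\end{equation}
It compares the error level $v(t)$ with $\sqrt{3\lambda/(s\alpha(t))}$ and uses no channel statistics. Let $\theta^*_{ca}$ and $\theta^*_{cl}$ be the causal and clairvoyant optimal costs.

\begin{Theorem}[Value of Channel Prediction]\label{thm:two}
Let the plant be modal.

(a) If $a_i\le0$ for all $i$, then for every stationary channel
\[
\theta^*_{ca}\le\sum_i\E f_i(\tau_i^\circ)\le2\,\theta^*_{cl}.
\]

(b) If $a_i>0$ for some $i$, then $\theta^*_{ca}/\theta^*_{cl}$ is unbounded over stationary channels.
\end{Theorem}
\begin{proof}
See Appendix E.
\end{proof}

Part (a) is a prophet inequality for a minimization problem. Such inequalities generally fail even for independent costs \cite{lm}. Here the bound follows from stationarity and the form of (\ref{f}).

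\subsection{Stability Conditions and Non-Modal Plants}
Suppose only that $\bF$ is diagonalizable over $\mathbb C$, and let $a_i$ be the real parts of its eigenvalues. In real coordinates where $\bF$ is normal, put $\underline s=\mu_{min}(\bS)\mu_{min}(\bW)$ and $\overline s=\mu_{max}(\bS)\mu_{max}(\bW)$.

\begin{Theorem}[Diagonalizable Plants]\label{thm:stab}
For diagonalizable $\bF$,
\begin{equation}\label{sand}
\sum_i\theta(a_i,\underline s)\le\theta^*\le\sum_i\theta(a_i,\overline s).
\end{equation}
The bounds differ by at most the factor $\overline s/\underline s$, for every channel and every $\lambda$. If $a=\max_ia_i>0$, then $\theta^*<\infty$ if and only if some stopping time satisfies
\begin{equation}\label{stabc}
\E\big[e^{2a\tau}+1/\alpha(\tau)\big]<\infty .
\end{equation}
If $h$ is a circularly symmetric complex Gaussian process, this holds if and only if $\alpha$ is not almost surely constant in time.
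\end{Theorem}
\begin{proof}
See Appendix F.
\end{proof}

\section{The Peak-Limited Packet Link}
We now replace (\ref{chan}) by the packet link that underlies the PDE of \cite{zls}. The sensor chooses a power $p(t)\in[0,p_{max}]$, and packets are delivered with intensity $\alpha(t)p(t)$. The modulation constant is absorbed in $\alpha$.

Formally, take an independent unit Poisson process on $\mathbb R_+^2$. A delivery occurs at $t$ if it has a point $(t,z)$ with $z\le\alpha(t)p(t)$. The power may depend on $\cH_t$, on the plant state and on past deliveries. Packets are acknowledged and unquantized. The controller knows $\cH_t$ and $\bx(0)$, and it may draw inferences from the absence of packets. Let $\theta^*_{pkt}$ be the infimum of (\ref{cost}).

The plant need not be modal. Define
\begin{align}
V(y)&=\int_0^y\mathrm{Tr}\big(\bS e^{\bF t}\bW e^{\bF^Tt}\big)dt,\quad U(y)=\int_0^yt\,dV(t),\notag\\
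H_y&=p_{max}\int_0^y\alpha(t)\,\one\{\alpha(t)U(y)\ge\lambda\}\,dt,\notag\\
\Gamma&=\int_0^\infty\E e^{-H_y}\,dV(y).\notag
\end{align}
Here $V(y)$ is the open-loop error after time $y$, and $U$ is the continuous-time form of the index for age penalties in \cite{tm}. Let $\zeta(t)$ be the time since the last delivery, counting time $0$ as one. Consider the causal on-off rule
\begin{equation}\label{onoff}
p(t)=p_{max}\,\one\{\alpha(t)\,U(\zeta(t-))\ge\lambda\},
\end{equation}
with the estimator that propagates the last delivered state. Let $\tilde\theta$ be its cost.

\begin{Theorem}[Performance Gap on the Packet Link]\label{thm:pkt}
For every plant, and even with clairvoyant channel information,
\[
\theta^*_{pkt}\ge c_0\Gamma,\qquad c_0=\Pr[\chi_1^2\ge1]>0.317 .
\]
If $V(2y)\le cV(y)$ for all $y$, then $\tilde\theta\le2c^2\Gamma$. If $V$ is concave, then $\tilde\theta\le4\Gamma\le13\,\theta^*_{pkt}$.
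\end{Theorem}
\begin{proof}
See Appendix G.
\end{proof}

The function $V$ is concave if $\bF^T\bS+\bS\bF\preceq0$ or $\bF\bW+\bW\bF^T\preceq0$. The second condition holds for the example simulated in \cite{zls}. A finite $c$ exists whenever $\bF$ has no eigenvalue with positive real part, since $V$ is then asymptotic to a constant times a power of $y$, both at $0$ and at $\infty$.

\section{Example}
Let $\bF=\mathbf 0$, and let $h$ be Gauss--Markov Rayleigh fading with autocorrelation $e^{-\tilde a|t|}$, known causally.

\begin{Corollary}[Integrators over Gauss--Markov Fading]\label{cor}
Let $s_i$ be the eigenvalues of $\bS\bW$. The value of Problem \ref{prob} is
\[
\theta^*=\sum_i\sqrt{\lambda s_i}\;\phi\big(\tilde a\sqrt{\lambda/s_i}\big)
\]
for a single nonincreasing function $\phi$. It satisfies $\phi(0+)=2\sqrt\pi$, and $\phi(\kappa)\sim2/\sqrt{\log\kappa}$ as $\kappa\to\infty$.
\end{Corollary}
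\begin{proof}
See Appendix H.
\end{proof}

The correlation therefore enters only through the number of coherence times in an interval of length $\sqrt{\lambda/s_i}$.

\section{Conclusion}
For modal plants on a Gaussian channel with feedback and no peak limit, optimal power control under any stationary fading reduces to one stopping problem per mode. Faster fading never raises the cost, and channel prediction is worth a bounded factor exactly when no mode is exponentially unstable. On the peak-limited packet link, a closed-form rule has a dimension-free guarantee when the open-loop error is concave. We have not obtained an exact formula for non-modal plants or under a peak limit, nor a guarantee for exponentially unstable plants on the packet link.

\section*{Appendix A: Proof of Lemma \ref{lem:red}}
Let $\mathbf J=(\bF-\bF^T)/2$ and
\[
\bar\bx(t)=e^{-\mathbf Jt}\Big(\bx(t)-\int_0^te^{\bF(t-t')}\mathbf G\bu(t')\,dt'\Big).
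\]
The matrix $e^{-\mathbf Jt}$ is orthogonal and commutes with $\bF$ and $\bS$. Hence $d\bar x_i=a_i\bar x_i\,dt+d\bar w_i$, with independent standard Brownian motions $\bar w_i$. The controller knows $\bu$, so estimating $\bx$ is equivalent to estimating $\bar\bx$. In terms of the errors $\bar\Delta_i$ of the latter, $\bD^T\bS\bD=\sum_is_i\bar\Delta_i^2$.

\emph{Part (a).} Condition on $h$. Let $\mathcal Y_t$ be generated by the seed and by $\mathbf y$ up to time $t$. Let $\mathcal X_i$ be generated by the entire paths $\bar x_1,\dots,\bar x_i$. Put $I_i(t)=I(\bar x_i;\mathcal Y_t\mid\mathcal X_{i-1})$, which is nondecreasing in $t$. The chain rule and the formula of \cite{kzz} for the white Gaussian channel with feedback give
\[
\sum_iI_i(t)=\frac12\int_0^t\alpha(t')\,\E\big\|\mathbf b(t')-\E[\mathbf b(t')|\mathcal Y_{t'}]\big\|^2dt' .
\]
So each $I_i$ is absolutely continuous, and the left derivatives $r_i=2\dot I_i$ satisfy $\sum_ir_i\le\alpha p$ almost everywhere. They are adapted, because the conditional law that defines $I_i(t)$ is $\cH_t$-measurable.

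Let $N_i(t)=\exp\{2\mathsf h(\bar x_i(t)|\mathcal Y_t,\mathcal X_{i-1})\}/(2\pi e)$, where $\mathsf h$ is differential entropy. The increments of $\bar w_i$ after $t$ are independent of $(\bar x_i(t),\mathcal Y_t,\mathcal X_{i-1})$. Enlarging $\mathcal Y_t$ to $\mathcal Y_{t+\delta}$ lowers the conditional entropy of $\bar x_i(t+\delta)$ by at most $I_i(t+\delta)-I_i(t)$. The conditional entropy power inequality therefore gives
\[
N_i(t+\delta)\ge e^{-\int_t^{t+\delta}r_i}\big(e^{2a_i\delta}N_i(t)+v_i(\delta)\big).
\]
Iterate over a partition of $[0,t]$ and let the mesh tend to zero. The lower bound converges to the variation-of-constants solution of (\ref{ode}) started at $N_i(0)$, which is a positive constant. Thus $\E\bar\Delta_i^2\ge N_i\ge\sigma_i$ whenever $\sigma_i(0)\le N_i(0)$.

\emph{Part (b).} Give mode $i$ the $i$-th channel coordinate if $\ell\ge d$, and the first coordinate otherwise. On it, send $\sqrt{r_i/(\alpha\sigma_i)}\,\bar\Delta_i$. Update the estimate $\xi_i$ of $\bar x_i$ by $d\xi_i=a_i\xi_i\,dt+\sqrt{r_i\sigma_i}\,dy$, with $\xi_i(0)=0$. Then $m_i=\E[\bar\Delta_i^2|h]$ solves
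\begin{equation}\label{var}
\dot m_i=2(a_i-r_i)m_i+1+r_i\sigma_i .
\end{equation}
Hence $m_i=\sigma_i$, and mode $i$ uses power $r_i/\alpha$. \hfill$\square$

\section*{Appendix B: Two Pathwise Lemmas}
Fix one mode and a locally integrable function $r\ge0$. Let $\sigma$ solve (\ref{ode}) with $0<\sigma(0)<v(\infty)$. Then $0<\sigma(t)<v(\infty)$ for all $t$, and we may define
\[
B(t)=t-v^{-1}(\sigma(t)),\qquad\beta_0=B(0)<0 .
\]
The error is the same as if the controller knew the state exactly at time $B(t)$. By (\ref{ode}) and (\ref{vadd}),
\begin{equation}\label{front}
r(t)=g(t-B(t))\,\dot B(t).
\end{equation}
So $B$ is absolutely continuous and nondecreasing. For $\beta\ge\beta_0$, the layer born at $\beta$ is \emph{cleared} at $T_\beta=\inf\{t\ge0:B(t)>\beta\}$. Note that $T_\beta>\beta$.

\begin{Lemma}[Layer Decomposition]\label{lem:layer}
Let $C_0=\int_{\beta_0}^0v(-\beta)d\beta$. For every $T>0$ and every Borel function $c\ge0$,
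\begin{align}
\int_0^T\sigma\,dt&=\int_{\beta_0}^Tv(T_\beta\wedge T-\beta)\,d\beta-C_0,\label{lay1}\\
\int_0^Tc\,r\,dt&=\int_{\beta_0}^Tc(T_\beta)\,g(T_\beta-\beta)\one\{T_\beta<T\}\,d\beta.\label{lay2}
\end{align}
\end{Lemma}
\begin{proof}
We have $\sigma(t)=\int_{B(t)}^tv'(t-\beta)d\beta$, and $B(t)\le\beta$ if and only if $t\le T_\beta$. Fubini's theorem gives (\ref{lay1}). For (\ref{lay2}), insert (\ref{front}) and substitute $\beta=B(t)$.
\end{proof}

In the next lemma, the layers buy their energy at arbitrary times and in any order.

\begin{Lemma}[The Order of Clearing Can Be Ignored]\label{lem:order}
For $\beta\ge\beta_0$, let $\Pi_\beta$ be a probability measure on $(\beta^+,\infty]$ whose restriction to finite times has a jointly measurable density $\pi_\beta(t)$. Suppose that
\begin{equation}\label{rate}
r(t)=\int_{\beta_0}^tg(t-\beta)\,\pi_\beta(t)\,d\beta
\end{equation}
is locally integrable. Then for every $T$,
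\begin{equation}\label{order}
\int_0^T\sigma\,dt\le\int_{\beta_0}^T\!\!\int v(t-\beta)\,\Pi_\beta(dt)\,d\beta .
\end{equation}
\end{Lemma}
\begin{proof}
Let $\Lambda$ solve $\dot\Lambda=-1-(2a-r)\Lambda$ on $[0,T]$ with $\Lambda(T)=0$. Then $\Lambda\ge0$. The function $c=\sigma\Lambda$ satisfies $\dot c=\Lambda-\sigma$ and $c(T)=0$.

For $t\in[0,T]$ with $t>\beta$, put
\[
\Phi_\beta(t)=v(t-\beta)+c(t)\,g(t-\beta).
\]
Write $x=v(t-\beta)$. Since $g=v'/v$ and $g'=-v'/v^2$,
\[
\Phi_\beta'(t)=v'(t-\beta)\Big(1-\frac{\sigma(t)}x\Big)\Big(1+\frac{\Lambda(t)}x\Big).
\]
Now $\sigma(t)\ge x$ if and only if $t\le T_\beta$. So $\Phi_\beta$ is minimized at $T_\beta\wedge T$, and
\[
\Phi_\beta(T_\beta\wedge T)\le\int\Phi_\beta(t\wedge T)\,\Pi_\beta(dt).
\]
Integrate over $\beta\in[\beta_0,T)$ and use $c(T)=0$. By Lemma \ref{lem:layer}, the left side becomes $C_0+\int_0^T\sigma+\int_0^Tcr$. By (\ref{rate}), the right side is at most $\int_0^Tcr$ plus the right side of (\ref{order}). Cancel the finite term $\int_0^Tcr$.
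\end{proof}

\section*{Appendix C: Proof of Theorem \ref{thm:main}}
We treat one mode at a time and write $\theta=\theta(a,s)$. By (\ref{vadd}) and the monotonicity of $g$,
\begin{equation}\label{shift}
f(n+t)\le s\,v(n)+e^{2|a|n}f(t)\circ\vartheta_n\qquad(n\ge0).
\end{equation}

\subsection*{A. Lower Bound}
Let $f_L(t)=f(t)$ for $t<L$ and $f_L(t)=s\,v(L)$ for $t\ge L$. Put $\theta_L=\inf_\tau\E f_L(\tau)$. Both $f_L$ and $\theta_L$ are nondecreasing in $L$.

Given a strategy, take the rate process of Lemma \ref{lem:red}(a), with $\sigma(0)<v(\infty)$. Apply Lemma \ref{lem:layer} with $c=\lambda/\alpha$. For $0\le\beta\le T-L$, the age $T_\beta-\beta$ is a stopping time of the channel shifted by $\beta$. The layer contributes at least the shifted cost $f_L$ at that age. By stationarity,
\[
\E\int_0^T(s\sigma+\lambda r/\alpha)\,dt\ge(T-L)\,\theta_L-sC_0 .
\]
After summing over the modes, it remains to show that $\theta_\infty=\lim_L\theta_L$ is at least $\theta$.

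Assume $\theta_\infty<\infty$. For integers $n\ge0$ and $L>n$, let
\[
R_L(n)=\operatorname*{ess\,inf}_{\tau\ge n}\E[f_L(\tau)\mid\cH_n].
\]
The family on the right is closed under minima, so $\E R_L(n)=\inf_{\tau\ge n}\E f_L(\tau)$. As in (\ref{shift}), this is at most $s\,v(n)+e^{2|a|n}\theta_\infty$. Hence, as $L\to\infty$, $R_L(n)$ increases to an integrable limit $R(n)\ge s\,v(n)$, and $\E R(0)=\theta_\infty$.

Let $\epsilon_n=\epsilon2^{-n-2}$. Choose $L_n>n+1$ with $\E[R(n+1)-R_{L_n}(n+1)]\le\epsilon_n$. Then choose $\tau_n\ge n$ with $\E f_{L_n}(\tau_n)\le\E R_{L_n}(n)+\epsilon_n$. Let $\tau$ be the first $\tau_n$ that is smaller than $n+1$, or $\infty$ if there is none. It is a stopping time. With $A_n=\{\tau\ge n\}\in\cH_n$,
\begin{align*}
\E[R(n);A_n]+\epsilon_n&\ge\E[f_{L_n}(\tau_n);A_n]\\
&\ge\E[f(\tau);A_n\setminus A_{n+1}]\\
&\quad+\E[R(n+1);A_{n+1}]-\epsilon_n .
\end{align*}
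Summing gives $\E[f(\tau);\tau<n]+s\,v(n)\Pr[\tau\ge n]\le\theta_\infty+\epsilon$. Letting $n\to\infty$ yields $\theta\le\E f(\tau)\le\theta_\infty+\epsilon$.

\subsection*{B. Spreading a Stopping Time over a Window}
Let $\E f(\tau)<\infty$ and $0<\epsilon\le1$. Let $E$ be a Borel set that has positive measure in every interval. We construct a random probability measure $\Pi$ on $(0,\infty]$ whose density at finite times is adapted and vanishes off $E$.

Set $\tau_0=\tau$. On $\{\lceil\tau_n\rceil+1=m\}$ set $\tau_{n+1}=m+\tau\circ\vartheta_m$, and on $\{\tau_n=\infty\}$ set $\tau_{n+1}=\infty$. By (\ref{shift}), almost surely on $\{\tau_n<\infty\}$ we have $\alpha(\tau_n)>0$ and $\E[f(\tau_{n+1})|\cH_{\tau_n}]<\infty$.

On that event let $\tau_n'=\inf\{t>\tau_n:\alpha(t)<\alpha(\tau_n)/(1+\epsilon)\}$. Right-continuity gives $\tau_n'>\tau_n$. By conditional dominated convergence, there is an $\cH_{\tau_n}$-measurable $\eta_n\in(0,\epsilon]$ such that the event $D_n=\{\tau_n<\infty,\ \tau_n'<\tau_n+\eta_n\}$ satisfies
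\[
\E[1+f(\tau_{n+1});D_n]\le\epsilon2^{-n-1}.
\]

Start with unit mass. At each finite $\tau_n$, begin to release all remaining mass uniformly on $E\cap(\tau_n,\tau_n+\eta_n]$, and halt at $\tau_n'$ if it comes first. If $\tau_n=\infty$, place the remaining mass at $\infty$. Mass survives stage $n$ only on $D_n$, so the procedure ends almost surely. By (\ref{vadd}), $\int f\,d\Pi\le Z$, where
\[
Z=s\,v(\epsilon)+(1+\epsilon)e^{2|a|\epsilon}\Big(f(\tau)+\sum_nf(\tau_{n+1})\one_{D_n}\Big).
\]
The variable $Z$ does not depend on $E$, and $\E Z\to\E f(\tau)$ as $\epsilon\to0$.

\subsection*{C. Upper Bound}
We may assume $\E f_i(\tau_i)<\infty$ for every mode. If $\ell\ge d$, put $E_i=\mathbb R$. Otherwise, let $E_1,\dots,E_d$ be disjoint Borel sets that each have positive measure in every interval. They can be built from disjoint fat Cantor sets, and they time-share the channel among the modes.

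We may also assume $\sigma(0)<v(\infty)$. This can fail only if $a<0$. In that case we design $r$ for a smaller initial value, which changes $\sigma(t)$ by at most $\sigma(0)e^{2at}$.

For $\beta\ge0$, apply part B to the channel shifted by $\beta$ and to the set $E_i-\beta$. Translate the resulting measure by $\beta$ to obtain $\Pi_\beta$. For $\beta_0\le\beta<0$, put $\Pi_\beta=\Pi_0$. The shift is jointly measurable, so (\ref{rate}) defines an adapted process $r$, which vanishes off $E_i$.

The cost of layer $\beta$ is
\[
\int\Big(s\,v(t-\beta)+\frac{\lambda g(t-\beta)}{\alpha(t)}\Big)\Pi_\beta(dt),
\]
where the second term is absent at $t=\infty$. It is at most $Z\circ\vartheta_\beta$ for $\beta\ge0$, and at most $s\,v(|\beta_0|)+e^{2|a\beta_0|}Z$ for $\beta<0$. Thus $\E\int_0^Tr/\alpha<\infty$. Since $\alpha$ is locally bounded, $r$ is locally integrable. Lemma \ref{lem:order} now gives
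\[
\E\int_0^T(s\sigma+\lambda r/\alpha)\,dt\le T\,\E Z+O(1).
\]
Lemma \ref{lem:red}(b) turns the $d$ rate processes into a linear strategy. Taking $\epsilon$ small completes the proof. \hfill$\square$

\section*{Appendix D: Proof of Theorem \ref{thm:speed}}
\emph{1) Monotonicity.} It suffices to compare $k>1$ with $1$. Without the extra constraint, $\theta^*$ does not depend on $\ell$ by Theorem \ref{thm:main}. So in both cases we may assume $\ell\ge d$.

Take a strategy for $h$ and its rate processes from Lemma \ref{lem:red}(a). On the channel $h(kt)$, use the rates $r_i(kt)$ in Lemma \ref{lem:red}(b). The new power at time $t$ is at most $p(kt)$.

For one mode, let $\rho(t)$ be the new variance at time $t/k$. Then
\[
\dot\sigma/\sigma=2a-r+1/\sigma,\qquad k\dot\rho/\rho=2a-r+1/\rho .
\]
Consequently $Q=\frac{k-1}2(\rho^k/\sigma)^{2/(k-1)}$ satisfies
\[
\dot Q=(\rho/\sigma)^{\frac{k+1}{k-1}}(\sigma-\rho)\le\sigma-\rho .
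\]
The inequality holds for either sign of $\sigma-\rho$. Since $Q\ge0$, we get $\int_0^T\rho\le\int_0^T\sigma+Q(0)$ on every path, and $Q(0)$ is a constant. So neither the average error nor the average power increases.

\emph{2) The static limit.} Put $c(t)=\lambda/\alpha(t)$ and $\Psi(t)=2s\,v(t)(1+av(t))$. Then $\Psi'=2s(v')^2>0$ and $\Psi(\infty)=s\,v(\infty)$. Define
\begin{align*}
\tau&=\inf\{t>0:c(t)\le s\,v(t)^2\},\\
t^*&=\inf\{t>0:c(0)\le s\,v(t)^2\}.
\end{align*}
Right-continuity gives $f(\tau)\le\Psi(\tau)$, and $\Psi(t^*)=\theta^0(c(0))$. By stationarity,
\[
\Pr[\tau>t]\le\Pr[c(t)>s\,v(t)^2]=\Pr[t^*>t].
\]
Hence $\theta(a,s)\le\E\theta^0(c(0))$ at every speed.

Conversely, as $k\downarrow0$, $\alpha(kt)\to\alpha(0)$ uniformly on $[0,L]$, while every $t>L$ costs at least $s\,v(L)$. So the pathwise infimum of the stopping cost has lower limit at least $\theta^0(c(0))\wedge s\,v(L)$. Let $L\to\infty$, note that $\theta^0\le s\,v(\infty)$, and apply Fatou's lemma. \hfill$\square$

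\section*{Appendix E: Proof of Theorem \ref{thm:two}}
\emph{Part (a).} The first inequality follows from Theorem \ref{thm:main}. For the second, let $Y=\inf_tf(t)$. It suffices to show $\E f(\tau^\circ)\le2\E Y$ for each mode. Dividing $f$ by $s$, we may take $s=1$.

Let $X=v(\tau^\circ)$. By right-continuity and $a\le0$,
\begin{equation}\label{rulecost}
f(\tau^\circ)\le X+\tfrac13X(1+2aX)\le\tfrac43X\wedge v(\infty).
\end{equation}
For $a<0$, the last bound uses $v(\infty)-X=v(\infty)(1+2aX)$. We claim that
\begin{equation}\label{tail}
\Pr[f(\tau^\circ)\le2y]\ge\Pr[Y<y]\qquad(y>0).
\end{equation}
Integrating the complementary probabilities over $y$ then proves (a).

If $2y\ge v(\infty)$, the claim follows from (\ref{rulecost}). Otherwise, define the constant $\delta$ by $v(v^{-1}(y)+\delta)=3y/2$. By (\ref{vadd}), $v(\delta)=y/(2(1+2ay))$.

On $\{Y<y\}$ there is a finite $t$ with $x=v(t)<y$ and
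\[
\frac\lambda{\alpha(t)}\le xq,\qquad q=\frac{y-x}{1+2ax}.
\]
We have $1+2ay=(1+2ax)(1+2aq)$, so $0<1+2aq\le1$. Also $y=x(1+2aq)+q$. Therefore
\begin{align*}
v(t+\delta)&=x+\frac y{2(1+2aq)}=\frac{3x}2+\frac q{2(1+2aq)}\\
&\ge\frac{3x+q}2\ge\sqrt{3xq}\ge\sqrt{3\lambda/\alpha(t)} .
\end{align*}
So the rule (\ref{rule}), started at time $-\delta$, has stopped by time $t$. Its value of $X$ is at most $v(t+\delta)\le3y/2$, and by (\ref{rulecost}) its cost is at most $2y$. Since $\delta$ is deterministic, this cost has the law of $f(\tau^\circ)$. This proves (\ref{tail}).

\emph{Part (b).} Let $a=\max_ia_i$, $L>1$ and $y=e^{2aL}$. Cut time into blocks of length $4L$ with a uniformly random origin. On the first quarter of each block let $\alpha=y^{-2}$. On the rest let $\alpha=0$ (an outage) with probability $y^{-2}$, and $\alpha=1$ otherwise, independently across blocks. Constants below do not depend on $L$.

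A clairvoyant rule waits until time $1$ and then acts as follows.
\begin{itemize}
\item If $\alpha(1)=1$, it stops, at cost $O(1)$.
\item In a first quarter not followed by an outage, it stops at the end of the quarter, at cost $O(y)$.
\item In a first quarter followed by an outage, it stops at once, at cost $O(y^2)$.
\item In an outage, it stops at the end of the outage, at cost $O(y^3)$.
\end{itemize}
These bounds hold for every mode, and the last two cases have total probability $y^{-2}$. Hence $\theta^*_{cl}=O(y)$.

With probability $1/(4L)$, time $0$ lies in the first unit of a block. Condition on such an origin and on all earlier blocks, and consider a mode with $a_i=a$. A causal rule must decide whether to stop in the first quarter before it sees whether an outage follows. Stopping costs at least $2a\lambda y^2$. Not stopping costs at least $y^{-2}s\,v(4L-1)$ on average, which is also of order $y^2$. So $\theta^*_{ca}/\theta^*_{cl}$ is at least a constant times $y/L$, which tends to infinity with $L$. \hfill$\square$

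\section*{Appendix F: Proof of Theorem \ref{thm:stab}}
\emph{1) The bounds.} Split $\mathbf w$ into independent Brownian motions, the first with covariance $\mu_{min}(\bW)\bI t$. Add the second to the seed and subtract its response from the state. Then replace $\bS$ by $\mu_{min}(\bS)\bI$. Neither step increases the optimal cost. The new plant is modal with modes $(a_i,\underline s)$, which gives the lower bound.

For the upper bound, scale the coordinates so that $\mu_{max}(\bW)=1$. Use the linear strategy designed for $\bW=\bI$ and $\bS=\overline s\bI$. Then (\ref{var}) holds with $\le$, so $m_i\le\sigma_i$, and neither the error nor the power exceeds its design value. Finally, (\ref{f}) shows that $\theta(a,\overline s)\le(\overline s/\underline s)\,\theta(a,\underline s)$.

\emph{2) Stability.} For the mode with the largest exponent we have $g\ge2a$, so $\E f(\tau)<\infty$ implies (\ref{stabc}). Conversely, if $\tau$ satisfies (\ref{stabc}), then $1+\tau\circ\vartheta_1$ has finite cost for every mode, because $g_i(t)\le g_i(1)$ for $t\ge1$.

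\emph{3) Gaussian fading.} If $\alpha$ is constant in time, then $\E[1/\alpha]=\infty$. Otherwise $(h(0),h(\delta))$ has a bounded density on $\mathbb C^2$ for some $\delta>0$. Let $\tau=\inf\{t\ge0:\alpha(t)\ge e^{-2at}\}$. Looking only at the times $t-\delta$ and $t$ gives $\Pr[\tau>t]=O(e^{-4at})$. Since $1/\alpha(\tau)\le e^{2a\tau}$, condition (\ref{stabc}) holds. \hfill$\square$

\section*{Appendix G: Proof of Theorem \ref{thm:pkt}}
We use two published facts. First, translating a centered Gaussian vector cannot increase the probability of a symmetric convex set \cite{and}. Second, a convex combination $Q$ of independent $\chi_1^2$ variables satisfies $\Pr[Q<x]\le\Pr[\chi_1^2<x]$ for $x<1$ \cite{rsa}. Letting $x\uparrow1$, we obtain, for a centered Gaussian vector $\mathbf N$ and any fixed $\mathbf c$,
\begin{equation}\label{ball}
\Pr\big[(\mathbf c+\mathbf N)^T\bS(\mathbf c+\mathbf N)\ge\E\,\mathbf N^T\bS\mathbf N\big]\ge c_0 .
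\end{equation}

\emph{1) Lower bound.} Condition on $h$, and put $\bar p=\E[p|h]$. Fix $0<y\le t$. Call a time $t'\in(t-y,t]$ \emph{cheap} if $\alpha(t')U(y)\ge\lambda$.

Let $A$ be the event that no Poisson point $(t',z)$ has $t'$ cheap and $z\le\alpha(t')p_{max}$. Its probability is $e^{-H_y\circ\vartheta_{t-y}}$. Let $D$ be the event of a delivery at a time in $(t-y,t]$ that is not cheap. Then
\begin{equation}\label{dear}
\Pr[D]\le\int_{t-y}^t\alpha\,\bar p\,\one\{\alpha U(y)<\lambda\}\,dt' .
\end{equation}

On $A\setminus D$ nothing is delivered in $(t-y,t]$. The controls and the estimate then equal those that the controller would compute from its data at $t-y$ and continued silence. So on this event $\bD(t)=\mathbf c+\mathbf N$, where $\mathbf c$ is determined at time $t-y$ and $\mathbf N=\int_{t-y}^te^{\bF(t-t')}d\mathbf w(t')$. The event $A$ and the vectors $\mathbf c$ and $\mathbf N$ are independent, and $\E\,\mathbf N^T\bS\mathbf N=V(y)$. By (\ref{ball}),
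\[
\Pr[\bD(t)^T\bS\bD(t)\ge V(y)]+\Pr[D]\ge c_0\Pr[A].
\]

Integrate against $dV(y)\,dt$ over $0<y\le t\le T$. The first term gives at most $\E\int_0^T\bD^T\bS\bD\,dt$. For the second, each $t'$ lies in $(t-y,t]$ for a set of $t$ of length at most $y$, and $y\,dV=dU$. By (\ref{dear}), it gives at most
\[
\int_0^T\alpha\,\bar p\int\one\{\alpha U(y)<\lambda\}\,dU(y)\,dt'\le\lambda\int_0^T\bar p\,dt' .
\]
Now average over $h$. The expected cost on $[0,T]$ is at least $c_0\int_0^T\!\int_0^t\E e^{-H_y}dV(y)\,dt$. Divide by $T$ and let $T\to\infty$.

\emph{2) Upper bound.} Under (\ref{onoff}) the deliveries are independent of $\mathbf w$, so the mean error at time $t$ is $\E V(\zeta(t))$. If $\zeta(t)>2y$, the age exceeded $y$ throughout $(t-y,t]$. The sensor then used full power at every cheap time without success, so $A$ occurred. Hence
\begin{align*}
\E V(\zeta(t))&\le c\,\E V(\zeta(t)/2)\\
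&=c\int_0^\infty\Pr[\zeta(t)>2y]\,dV(y)\le c\,\Gamma .
\end{align*}

Next, (\ref{onoff}) gives $\lambda p\le U(\zeta(t-))\,\alpha p$, and $\alpha p$ is the delivery intensity. So the expected power cost on $[0,T]$ is at most $\E\sum_nU(L_n)$, where the $L_n$ are the lengths of the completed intervals between deliveries. For each length $L$,
\[
U(L)+\int_0^LV=L\,V(L)\le2c\int_0^LV ,
\]
because $\int_0^LV\ge\frac L2V(\frac L2)$. The total cost is therefore at most $2c\,\E\int_0^TV(\zeta)\,dt\le2c^2\Gamma T$.

If $V$ is concave, we may take $c=2$, and moreover $LV(L)\le2\int_0^LV$. This gives $\tilde\theta\le4\Gamma$, and $4/c_0<13$. \hfill$\square$

\section*{Appendix H: Proof of Corollary \ref{cor}}
For $a=0$ we have $f(t)=st+\lambda/(t\alpha(t))$. Measure time in units of $\sqrt{\lambda/s}$. Theorem \ref{thm:main} then gives the formula with
\[
\phi(\kappa)=\inf_\tau\E\Big[\tau+\frac1{\tau\,\alpha_1(\kappa\tau)}\Big],
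\]
where $\alpha_1$ is the gain for $\tilde a=1$. By Theorem \ref{thm:speed}, $\phi$ is nonincreasing and $\phi(0+)=2\E\alpha^{-1/2}=2\sqrt\pi$.

The generator of $\alpha_1$ is $2x\partial_x^2+2(1-x)\partial_x$. So the mean time for $\alpha_1$ to enter $[b,\infty)$ is at most $\frac12\int_0^b\frac{e^x-1}x\,dx\le e^b$. Take $b=(1-\epsilon)\log\kappa$, wait until time $b^{-1/2}$, and then stop as soon as the gain is at least $b$. This gives $\phi(\kappa)\le2b^{-1/2}+\kappa^{-\epsilon}$.

Conversely, every stopping time costs at least $1\wedge2M^{-1/2}$, where $M=\max_{[0,\kappa]}\alpha_1$. The Borell--TIS inequality \cite{at} gives $\Pr[\max_{[0,1]}\alpha_1>x]\le e^{-x+o(x)}$. By a union bound over unit intervals, $M\le(1+\epsilon)\log\kappa$ with probability tending to one. Let $\epsilon\to0$. \hfill$\square$

\end{document}
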